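\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{hypo}{Hypothesis}
\newcommand{\F}{\mathcal{F}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\alg}{\textsc{HLP-W}}
\title{Scheduling on Hybrid Platforms:\\ Approximability as a Function of the Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scheduling a task graph on $m$ CPUs and $k$ GPUs is conditionally hard to approximate below 3, but the known hard instances use unbounded acceleration factors.
We ask what the best approximation ratio is when the proportions of the platform and the possible acceleration factors are prescribed.
We answer this for any fixed number of processor types and any set of allowed task profiles, with and without preemption.
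The answer is a number $\rho$ determined by sets of identical independent tasks alone.
We give a $(\rho+\varepsilon)$-approximation algorithm, valid on all platforms with preemption, and on platforms with sufficiently many processors of each type without it.
Assuming the hypothesis of Bazzi and Norouzi-Fard and $P\neq NP$, the ratio $\rho-\varepsilon$ is impossible when the size of the platform is part of the input.
For example, without preemption and for acceleration factors in $[a,b]$, we have $\rho=2+m/(m+ka)$ if $a\geq1$ and $b\geq2$, and $\rho=3$ exactly when $[a,b]$ contains $[1/3,3]$.
With preemption, we obtain a closed form for all $m,k,a,b$.
\end{abstract}

\section{Introduction}

On a platform that combines CPUs and GPUs, the benefit of a GPU varies from one task to another.
It is measured by the \emph{acceleration factor} of the task, that is, its CPU time divided by its GPU time.
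The usual model lets this factor be arbitrary, although an application built from a few kernels has all its factors in a known range.

This freedom matters for lower bounds.
Fagnon, Kacem, Lucarelli and Simon~\cite{FKLS} proved, under a hypothesis of Bazzi and Norouzi-Fard~\cite{BN}, that the makespan of a task graph on $m$ CPUs and $k$ GPUs cannot be approximated below 3.
They give two constructions.
In the first, the processors are related, and both the speed ratio and $m/k$ grow with the instance.
In the second, $m/k$ is arbitrary, and some processing times are infinite.
For identical processors, on the other hand, the best ratio is 2.
We ask what happens in between: \emph{given the proportions of the platform and the possible acceleration factors, what is the best approximation ratio?}

We consider a fixed number $d$ of processor types.
A platform $\m=(m_1,\dots,m_d)$ has $m_i\geq1$ processors of type $i$.
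An application is a directed acyclic graph $G=(V,E)$ on $n$ tasks, whose arcs are precedence constraints, and the objective is the makespan.
Task $j$ takes time $p_{ij}$ on type $i$, and we call $p_j=(p_{1j},\dots,p_{dj})$ its \emph{profile}.
The profiles belong to a \emph{family} $\F$, by which we mean a nonempty set of positive rational vectors that is closed under multiplication by positive rationals.
For instance, the processors are related when all vectors of $\F$ are proportional.
In the \emph{preemptive} model, a task can be interrupted and resumed on any processor, but never runs on two processors at once; a time $\tau$ on type $i$ completes a fraction $\tau/p_{ij}$ of task $j$.

For each of the two models, we define a number $\rho=\rho(\m,\F)$ in $[2,d+1]$, which does not change when $\m$ is scaled.
We give a deterministic $(\rho+\varepsilon)$-approximation algorithm (Theorem~\ref{th:algo}).
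With preemption it applies to every platform.
Without preemption it requires each $m_i$ to exceed a constant depending only on $d$ and $\varepsilon$.
Conversely, under the same assumptions as in~\cite{FKLS}, and for every $\m$ and $\F$, no polynomial-time algorithm achieves $\rho-\varepsilon$ on the platforms $\lambda\m$, where $\lambda$ is part of the input (Theorem~\ref{th:hard}).
In this sense, $\rho$ is the approximation threshold.

We then compute $\rho$ for $m$ CPUs, $k$ GPUs and acceleration factors in $[a,b]$, where $0<a\leq b<\infty$.
Without preemption,
\[
\rho=2+\frac{m}{m+ka}\qquad\text{if $a\geq1$ and $b\geq2$.}
\]
Thus GPUs that are only twice as fast as CPUs already bring the threshold arbitrarily close to 3 when $m/k$ is large.
Moreover, whatever $m/k$ is, $\rho=3$ if and only if $a\leq1/3$ and $b\geq3$.
With preemption, for all values of the parameters,
\[
\rho=1+\max\Big\{\frac{m}{m+ka},\frac{1-\sqrt a}{1+\sqrt a}\Big\}
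+\max\Big\{\frac{kb}{m+kb},\frac{\sqrt b-1}{\sqrt b+1}\Big\}.
\]
The two models react differently to heterogeneity.
Without preemption, $\rho>2$ as soon as the processors are not identical.
With preemption, related processors with two speeds have $\rho=2$, for every speed ratio, if there are at most eight slow processors per fast one.
The number eight is best possible.

\subsection*{Organization of the paper}

Section~\ref{sec:related} discusses earlier results and the techniques that we borrow.
Section~\ref{sec:rho} defines $\rho$.
The algorithm is described and analyzed in Section~\ref{sec:algo}, and the matching lower bound is proved in Section~\ref{sec:hard}.
Section~\ref{sec:values} derives the explicit values, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

On identical processors, Graham's List Scheduling is a 2-approximation~\cite{Graham}.
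Svensson~\cite{Svensson} showed that this is optimal under a variant of the unique games conjecture.
Bazzi and Norouzi-Fard~\cite{BN} introduced a hypothesis on layered graphs which gives the same bound with preemption, and excludes constant ratios on general related processors.
Jansen and Ohnesorge~\cite{JO} recently proved a relaxed form of this hypothesis, which makes the bound of 2 an NP-hardness result.
We do not rely on that proof, and our hardness results are conditional.

On related processors, List Scheduling has ratio at most $1+s$, where $s$ is the ratio of the extreme speeds~\cite{Liu}.
Chudak and Shmoys~\cite{CS} obtained $d+2\sqrt d+1$ for $d$ distinct speeds, and Li~\cite{Li} obtained $O(\log M/\log\log M)$ for $M$ processors.

For CPUs and GPUs with arbitrary acceleration factors, the ratio 6 of Kedad-Sidhoum, Monna and Trystram~\cite{KMT} was lowered to $3+2\sqrt2$ in~\cite{FKLS}, to 5 by Fagnon, Lucarelli and Rapine~\cite{FLR}, and to 4.147 by Chen~\cite{Chen}.
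The last three papers have sharper bounds in terms of $m/k$, which approach 3 on large platforms with $m=k$.
For $d$ types, Chen obtains $1+\omega$, where $\omega\geq1$ and $\omega-\ln\omega=d$.
These algorithms round a linear program and then apply List Scheduling, as the algorithm HLP of~\cite{KMT} does.
Since $\rho\leq d+1$, our guarantee improves on 4.147 and, for $d\geq2$, on $1+\omega$ on large platforms, even for unrestricted profiles.

The closest technique to our algorithm is the $(2+\varepsilon)$-approximation of Jansen and Ohnesorge~\cite{JO} for moldable tasks on identical processors; see~\cite{MP} for an earlier preemptive result.
When there are many processors, they give each task a time window, draw one of several executions in it, reserve a processor for the tasks that do not fit, and derandomize.
Our non-preemptive scheduling phase follows this scheme.
We compute the windows with the logarithmic objective of Eisenberg and Gale~\cite{EG}, and our reduction uses the pipelining of~\cite{BN,FKLS}.
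The new ingredient is the program that defines $\rho$.
Its solutions size the windows using all processor types together, and its dual solutions yield hard instances.

\section{The Threshold $\rho$}
\label{sec:rho}

Fix a platform $\m$.
For a profile $p$ and a time $t>0$, the number $N_p(t)$ measures how many tasks of profile $p$ fit in time $t$.
Without preemption, let
\[
N_p(t)=\sum_i m_i\lfloor t/p_i\rfloor .
\]
With preemption, let $N_p(t)=0$ if $t<\min_i p_i$.
Otherwise, let $N_p(t)$ be the largest real $w$ for which some $y\geq0$ satisfies
\begin{equation}\label{eq:Npre}
\sum_i y_i=1,\qquad \sum_i y_ip_i\leq t,\qquad w\,y_ip_i\leq m_it\quad\forall i.
\end{equation}
Minimizing $1/w$ is a linear program, so $N_p(t)$ is rational and computable in polynomial time for rational $t$.

In both models, $N_p$ is nondecreasing, $N_{cp}(ct)=N_p(t)$, and scaling $\m$ by $\lambda$ scales $N_p$ by $\lambda$.
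Furthermore, \emph{at most $N_p(t)$ tasks of profile $p$ can be executed entirely within an interval of length $t$}.
With preemption, this is seen by letting $y_i$ be the average fraction of these tasks that is executed on type $i$.

We call a vector $(\alpha,\beta_1,\dots,\beta_d)\geq0$ \emph{valid} if
\begin{equation}\label{eq:valid}
t\leq p_i\Big(\alpha+\beta_i\,\frac{N_p(t)}{m_i}\Big)
\qquad\text{for all $p\in\F$, all types $i$ and all $t>0$,}
\end{equation}
and we define
\[
\rho(\m,\F)=\min\Big\{\alpha+\sum_i\beta_i:\ (\alpha,\beta)\text{ is valid}\Big\}.
\]
One may read $\alpha$ as a price on the critical path and $\beta_i$ as a price on the average load of type $i$.
Suppose that a set of identical independent tasks is allocated to a single type.
Then~\eqref{eq:valid} asks that its price cover the time it needs on the whole platform.
The set of valid vectors is closed, and increasing a coordinate preserves validity.

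\begin{lemma}\label{lem:basic}
The vector $(1,\dots,1)$ is valid.
Every valid vector satisfies $\alpha\geq1$ and
\[
\beta_i\geq\pi_i(p):=\frac{m_i/p_i}{\sum_h m_h/p_h}\qquad\text{for all $p\in\F$ and all $i$.}
\]
In particular, $2\leq\rho\leq d+1$.
\end{lemma}
\begin{proof}
The first claim follows from $N_p(t)\geq m_i\lfloor t/p_i\rfloor$.
For a fastest type $i$ and $t<p_i$ we have $N_p(t)=0$, which gives $\alpha\geq1$.
For the bound on $\beta_i$, use $N_p(t)\leq t\sum_h m_h/p_h$ in~\eqref{eq:valid} and let $t\to\infty$.
\end{proof}

\section{A $(\rho+\varepsilon)$-approximation Algorithm}
\label{sec:algo}

\subsection{The Algorithm \alg}

The algorithm \alg{} (HLP with windows) has as parameters a rational accuracy $\eta\in(0,1]$ and a rational vector $(\alpha,\beta)\geq0$ of sum at most $2(d+1)$.
They are chosen in the proof of Theorem~\ref{th:algo}.
The algorithm first solves the usual relaxation of the allocation problem~\cite{CS,KMT}:
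\begin{align*}
\text{Minimize }\ T&\\
\textstyle\sum_i x_{ij}&=1,\qquad \textstyle\sum_i p_{ij}x_{ij}=\ell_j &&\forall j\in V\\
\textstyle\sum_j p_{ij}x_{ij}&\leq m_iT &&\forall i\\
C_{j'}+\ell_j&\leq C_j &&\forall (j',j)\in E\\
\ell_j\leq C_j&\leq T,\qquad x_{ij}\geq0 &&\forall i,\ \forall j\in V.
\end{align*}
From now on, these variables denote an optimal solution.
In both models, $T$ is a lower bound on the optimal makespan.

\paragraph{Window phase.}
Let $I_j=(C_j-\ell_j,C_j]$.
The endpoints of these intervals cut $(0,T]$ into at most $2n+1$ left-open intervals, called \emph{cells}.
Define the weights
\[
A_j=\sum_i\frac{\beta_i\,p_{ij}x_{ij}}{m_i}+\frac{\eta T}{n},
\qquad A=\sum_jA_j\leq\Big(\sum_i\beta_i+\eta\Big)T.
\]
Given a number $\sigma_e>0$ for each cell $e$, write $\sigma(I_j)=\sum_{e\subseteq I_j}\sigma_e$ and $u_j=A_j/\sigma(I_j)$.
Using Lemma~\ref{lem:sigma} below, we choose these numbers so that
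\begin{equation}\label{eq:sigma}
\sum_e\sigma_e=(1+\eta)^2A
\qquad\text{and}\qquad
\sum_{j:\,e\subseteq I_j}u_j\leq\frac1{1+\eta}\quad\text{for every cell $e$.}
\end{equation}
We then give each cell $e$ the new length $\alpha|e|+\sigma_e$, keeping the cells in order.
The image of $I_j$ is the \emph{window} of $j$, and its length is $D_j=\alpha\ell_j+A_j/u_j$.
The window of a task lies before those of its successors.
All windows lie in $(0,H]$, where
\begin{equation}\label{eq:H}
H=\alpha T+(1+\eta)^2A\leq(1+\eta)^2\Big(\alpha+\sum_i\beta_i+\eta\Big)T.
\end{equation}
The algorithm continues only if the following test succeeds:
\begin{equation}\label{eq:test}
N_{p_j}(D_j)\geq1/u_j\qquad\text{for every task $j$.}
\end{equation}
Informally, $1/u_j$ copies of $j$ fit in its window, so one copy needs only a share $u_j$ of each processor.

\paragraph{Scheduling phase, with preemption.}
For each task $j$, let $(y_{ij})_i$ satisfy~\eqref{eq:Npre} with $p=p_j$, $t=D_j$ and $w=1/u_j$.
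In each cell of new length $L$ inside its window, task $j$ receives a time $Ly_{ij}p_{ij}/D_j$ on type $i$.
This time is divided equally among the first $\min(m_i,n)$ processors of the type.
Each cell is then scheduled as a preemptive open shop, as in~\cite{LL}.

\paragraph{Scheduling phase, without preemption.}
A task $j$ is \emph{small} if $\min_ip_{ij}\leq\eta T/n$.
A small task is allocated to a fastest type, and its \emph{nominal start} $r_j$ is the left end of its window.

For every other task $j$ and every type $i$, we place $\lfloor D_j/p_{ij}\rfloor$ disjoint \emph{slots} of the form $(r,r+p_{ij}]$ in the window of $j$.
The task draws one of its slots, independently of the other tasks, each slot of type $i$ having probability $m_i/N_{p_j}(D_j)$.
The slot determines its type $i$ and its nominal start $r_j=r$.
The task is \emph{rejected} if the right end of its slot lies in at least $m_i-1$ slots of type $i$ drawn by other tasks.
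Otherwise it is \emph{accepted}.

The accepted tasks of type $i$ are assigned to $m_i-1$ processors so that the slots on each processor are disjoint.
Small and rejected tasks are called \emph{special}, and they run on the remaining processor of their type.
Finally, we order all tasks by nominal start, breaking ties arbitrarily.
Task $j$ starts at time $r_j$ plus the total processing time of the special tasks before it in this order.

\subsection{Analysis of the Algorithm \alg}

The first two lemmas concern the window phase.

\begin{lemma}\label{lem:sigma}
For fixed $d$ and $\eta$, numbers $\sigma_e>0$ satisfying~\eqref{eq:sigma} can be computed in polynomial time.
\end{lemma}
\begin{proof}
Let $\mu_j=A_j/A$ and $\mu=\min_j\mu_j$, so that $1/\mu=O(dn/\eta)$.
It suffices to find a positive probability vector $z$ on the cells such that
\[
\sum_{j:\,e\subseteq I_j}\frac{\mu_j}{z(I_j)}\leq1+\eta\qquad\text{for every cell $e$,}
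\]
and to set $\sigma=(1+\eta)^2Az$.
Start from the uniform vector and let $\theta=\eta\mu/4$.
While some cell $e$ violates the inequality, add $\theta$ to $z_e$ and divide $z$ by $1+\theta$.

The potential $\sum_j\mu_j\ln z(I_j)$ is initially at least $-\ln(2n+1)$, and it is never positive.
Consider a step on a cell $e$.
For the tasks with $e\subseteq I_j$, choose numbers $0\leq\xi_j\leq\mu_j/z(I_j)$ of sum $1+\eta$, so that $\sum_j\xi_j^2\leq4$.
Since $v-v^2/2\leq\ln(1+v)\leq v$ for $v\geq0$, the potential increases by at least
\[
\sum_{j:\,e\subseteq I_j}\mu_j\ln\Big(1+\frac{\theta\xi_j}{\mu_j}\Big)-\ln(1+\theta)
\geq\theta(1+\eta)-\frac{2\theta^2}{\mu}-\theta=\frac{\eta^2\mu}{8}.
\]
Hence the number of steps is polynomial.
All steps use the same rational $\theta$, so the numbers keep polynomial size.
\end{proof}

\begin{lemma}\label{lem:test}
If $(\alpha,\beta)$ is valid, then the test~\eqref{eq:test} succeeds.
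\end{lemma}
\begin{proof}
Take $p=p_j$ and $t=D_j$ in~\eqref{eq:valid}, multiply by $x_{ij}$ and sum over $i$.
We get $D_j\leq\alpha\ell_j+A_jN_{p_j}(D_j)$, while $D_j=\alpha\ell_j+A_j/u_j$.
\end{proof}

We now turn to the scheduling phase.

\begin{lemma}\label{lem:pre}
With preemption, if~\eqref{eq:test} holds, then \alg{} returns a feasible schedule of makespan at most $H$.
\end{lemma}
\begin{proof}
Over its window, task $j$ receives a time $y_{ij}p_{ij}$ on type $i$, which completes it.
Consider a cell of new length $L$.
Each task receives a time at most $L$ in it, since $\sum_iy_{ij}p_{ij}\leq D_j$.
If $m_i>n$, it follows that a processor of type $i$ receives at most $L/n$ from each task.
If $m_i\leq n$, it receives at most $Lu_j$ from task $j$, since $y_{ij}p_{ij}\leq m_iu_jD_j$.
By~\eqref{eq:sigma}, its load is at most $L$ in both cases.
Gonzalez and Sahni~\cite{GS} showed that an open shop in which all job lengths and machine loads are at most $L$ has a preemptive schedule of length at most $L$, computable in polynomial time.
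Each task thus stays in its window, so the precedence constraints hold.
\end{proof}

Let $m_0=O(\eta^{-2}\log(2d/\eta))$ be an integer, at least 2, such that $2dv\,e^{-\eta^2v/8}\leq\eta$ for all $v\geq m_0$.

\begin{lemma}\label{lem:nonpre}
Without preemption, suppose that~\eqref{eq:test} holds and that $m_i\geq m_0$ for all $i$.
Then the slots can be chosen in deterministic polynomial time so that \alg{} returns a feasible schedule of makespan at most $(1+\eta)H+\eta T$.
\end{lemma}
\begin{proof}
We first check feasibility for any choice of slots.
If $m_i$ drawn slots of type $i$ share a point, then the smallest of their right ends lies in all of them, and the corresponding task is rejected.
So at most $m_i-1$ accepted slots of type $i$ share a point.
Since slots are intervals, they can be assigned greedily to $m_i-1$ processors.

Now let $j'$ be a successor of $j$, or a task on the same processor that comes later in the order.
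In the first case too, $j'$ comes after $j$, because $r_{j'}>r_j$.
If $j$ is special, its processing time is included in the delay of $j'$, so $j$ finishes before $j'$ starts.
If $j$ is accepted, its slot ends by $r_{j'}$, and $j'$ is delayed at least as much as $j$.
Hence the schedule is feasible.
Its makespan is at most $H$ plus the total processing time of the special tasks, to which the small tasks contribute at most $\eta T$.

Let $Z$ be the total processing time of the rejected tasks.
Fix a point $\tau$ and a type $i$.
A task $j$ draws a slot of type $i$ containing $\tau$ with probability at most $m_i/N_{p_j}(D_j)\leq m_iu_j$, and only if its window contains $\tau$.
By~\eqref{eq:sigma}, the expected number of such tasks is at most $m_i/(1+\eta)$.
In particular, the expected total length of the drawn slots of type $i$ is at most $m_iH$.

Condition on task $j$ drawing a given slot of type $i$.
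The number $X$ of other drawn slots of type $i$ that contain its right end is a sum of independent Bernoulli variables, with mean at most $m_i/(1+\eta)$.
Markov's inequality applied to $(1+\eta)^X$ gives
\[
\Pr[X\geq m_i-1]\leq(1+\eta)^{1-m_i}\,e^{\eta m_i/(1+\eta)}\leq2e^{-\eta^2m_i/8},
\]
where we used $\ln(1+\eta)-\frac{\eta}{1+\eta}\geq\frac12\big(\frac{\eta}{1+\eta}\big)^2\geq\frac{\eta^2}8$.
Therefore
\[
\mathbb E[Z]\leq H\sum_i2m_ie^{-\eta^2m_i/8}\leq\eta H.
\]

It remains to remove the randomness.
A task that is not small has at most $dnH/(\eta T)$ slots, which is polynomial by~\eqref{eq:H}.
When some draws are fixed, each variable $X$ above is still a sum of fewer than $n$ independent Bernoulli variables with known rational means.
Its distribution, and hence the conditional expectation of $Z$, can be computed exactly by convolution.
We fix the slots one task at a time without increasing this expectation, and end with $Z\leq\eta H$.
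\end{proof}

These lemmas give the guarantee of the algorithm.

\begin{theorem}\label{th:algo}
Fix $d$ and a rational $\varepsilon\in(0,1)$.
There is a deterministic polynomial-time algorithm that, on a platform $\m$ and for tasks with profiles in $\F$, returns a schedule of makespan at most $(\rho(\m,\F)+\varepsilon)T$.
With preemption, this holds for every $\m$.
Without preemption, it holds whenever $\min_im_i\geq m_0$, where $m_0=O(d^2\varepsilon^{-2}\log(2d/\varepsilon))$.
The algorithm does not need to know $\F$.
\end{theorem}
\begin{proof}
Let $\eta=\varepsilon/(40d)$.
Run the window phase for each of the constantly many vectors $(\alpha,\beta)\geq0$ of sum at most $2(d+1)$ whose coordinates are multiples of $\eta$.
Among those that pass the test~\eqref{eq:test}, keep one of smallest sum.
Rounding up an optimal valid vector gives a valid candidate, so by Lemma~\ref{lem:test} this sum is at most $\rho+(d+1)\eta$.
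By~\eqref{eq:H} and Lemmas~\ref{lem:pre} and~\ref{lem:nonpre}, the makespan divided by $T$ is at most
\[
(1+\eta)^3\big(\rho+(d+2)\eta\big)+\eta\leq\rho+7(d+1)\eta+8(d+2)\eta+\eta\leq\rho+\varepsilon.\qedhere
\]
\end{proof}

\section{A Matching Conditional Lower Bound}
\label{sec:hard}

We now show that the guarantee cannot be improved for any choice of $\m$ and $\F$.

\begin{theorem}\label{th:hard}
Assume Hypothesis~\ref{hyp} and $P\neq NP$.
Fix one of the two models, a platform $\m$, a family $\F$, a number $\varepsilon\in(0,1)$ and an integer $\lambda_0$.
There is no polynomial-time $(\rho(\m,\F)-\varepsilon)$-approximation for tasks with profiles in $\F$ on the platforms $\lambda\m$, where the integer $\lambda\geq\lambda_0$ is part of the input.
\end{theorem}

\begin{hypo}[layered graphs]\label{hyp}
For all integers $q,Q\geq2$ and every sufficiently small $\delta>0$, it is NP-hard to tell the following two cases apart.
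The input is a graph with $q$ layers of $\nu$ vertices each, in which every edge goes from a layer to the next one.
\begin{itemize}
\item YES Case: each layer can be partitioned into blocks numbered $0,\dots,Q-1$, of at most $(1+\delta)\nu/Q$ vertices each, so that every edge leaving a block numbered $z$ enters a block numbered at least $z-1$.
\item NO Case: any two sets of $\lfloor\delta\nu\rfloor$ vertices in consecutive layers are joined by an edge.
\end{itemize}
\end{hypo}

This is implied by the hypothesis of Bazzi and Norouzi-Fard~\cite{BN}, which is Hypothesis~1 in~\cite{FKLS}.
Their NO case is the same.
Their YES case requires edges to enter a block numbered at least $z$, and blocks to have at least $(1-\varepsilon')\nu/Q$ vertices, for an arbitrarily small fixed $\varepsilon'>0$.
Any $\varepsilon'\leq\delta/Q$ gives our upper bound on the blocks.

The tasks of the reduction come from the dual of the program that defines $\rho$.

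\begin{lemma}\label{lem:dual}
For every $\eta\in(0,1)$, there are an integer $g$ and, for $h=1,\dots,g$, a profile $p^h\in\F$, a type $i_h$ and positive rationals $t_h,w_h$ with the following properties, where $\ell_h=p^h_{i_h}$:
\[
w_h>N_{p^h}(t_h)\quad\forall h,\qquad
\sum_ht_h>\rho-\eta,\qquad
\sum_h\ell_h<1,\qquad
\sum_{h:\,i_h=i}w_h\ell_h<m_i\quad\forall i.
\]
\end{lemma}
\begin{proof}
The vectors $(\alpha,\beta)\geq0$ of sum at most $\rho-\eta$ form a compact set, and each of them violates one of the inequalities~\eqref{eq:valid}.
As $N_p$ is nondecreasing, the violation persists when $t$ is slightly decreased, so we may take $t$ rational.
Each inequality is violated on an open set.
Hence finitely many of them, indexed by triples $(p^h,i_h,t_h)$, already exclude the whole compact set.

The minimum of $\alpha+\sum_i\beta_i$ over the nonnegative vectors satisfying these inequalities therefore exceeds $\rho-\eta$.
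By linear programming duality, there are rationals $y_h\geq0$ with
\[
\sum_hy_ht_h>\rho-\eta,\qquad
\sum_hy_hp^h_{i_h}\leq1,\qquad
\sum_{h:\,i_h=i}y_hp^h_iN_{p^h}(t_h)\leq m_i\quad\forall i.
\]
Multiplying $y$ by a rational slightly below 1 makes all these inequalities strict.
Drop the indices with $y_h=0$, and replace $(p^h,t_h)$ by $(y_hp^h,y_ht_h)$, which leaves $N_{p^h}(t_h)$ unchanged.
Finally, take each $w_h$ slightly above $N_{p^h}(t_h)$.
\end{proof}

Apply the lemma with $\eta=\varepsilon/2$.
Choose an integer $R\geq2$ with $R(\rho-\eta)>(R+1)(\rho-\varepsilon)$, and let $q=Rg$.
Then choose $Q$ large enough and $\delta$ small enough that, for all $i$ and $h$,
\begin{gather}
\sum_{h}\Big(\ell_h+\frac1Q\Big)\leq1,\qquad
(1+\delta)\sum_{h:\,i_h=i}w_h\Big(\ell_h+\frac1Q\Big)\leq m_i,\label{eq:yes}\\
(1-2\delta)w_h>N_{p^h}(t_h).\label{eq:no}
\end{gather}
Let $c\geq\lambda_0$ be a positive integer such that all $cw_h$ are integers.
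None of these constants depends on the input graph.
Throughout this section, $N_p$ refers to the platform $\m$.

\paragraph{Reduction.}
Given a graph with $q$ layers of $\nu$ vertices, we use the platform $\lambda\m$ with $\lambda=c\nu$.
Index the layers, in lexicographic order, by the pairs $(r,h)$ with $0\leq r<R$ and $1\leq h\leq g$.
\begin{itemize}
\item A vertex $v$ of layer $(r,h)$ becomes a \emph{group} $\mathcal J_v$ of $cw_h$ tasks of profile $p^h$.
\item For each edge $(v,v')$, all tasks of $\mathcal J_v$ precede all tasks of $\mathcal J_{v'}$.
\end{itemize}

A layer $(r,h)$ has $\lambda w_h$ tasks, which is too many to finish in time $t_h$.
In the NO case the layers can hardly overlap, so these times add up.
In the YES case they can be pipelined, and each sequence of $g$ layers adds only one unit of time.

\begin{lemma}[Completeness]\label{lem:yes}
In the YES case, there is a non-preemptive schedule of makespan at most $R+1$.
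\end{lemma}
\begin{proof}
Let $o_h=\sum_{h'<h}(\ell_{h'}+1/Q)$.
Start all tasks of block $z$ of layer $(r,h)$ at time $r+o_h+z/Q$, on type $i_h$.
They take time $\ell_h$, and by~\eqref{eq:yes} they finish by time $R+1$.
Also by~\eqref{eq:yes}, the value $r+o_h$ grows by at least $\ell_h+1/Q$ from layer $(r,h)$ to the next.
An edge decreases the block number by at most one, so the precedence constraints hold.

For a fixed $h$, the starting times of the blocks, over all $r$ and $z$, are distinct points of $o_h+\frac1Q\mathbb Z$.
Hence at most $Q\ell_h+1$ of these blocks run at any moment.
Each has at most $(1+\delta)\lambda w_h/Q$ tasks.
By~\eqref{eq:yes}, at most $\lambda m_i$ tasks run on type $i$ at any moment, so they can be assigned to the processors.
\end{proof}

\begin{lemma}[Soundness]\label{lem:no}
In the NO case, every schedule in the chosen model has makespan greater than $R(\rho-\eta)$.
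\end{lemma}
\begin{proof}
Let $\kappa=\lfloor\delta\nu\rfloor$, which is at least 1 in the NO case.
A group starts when its first task starts, and completes when its last task completes.
Let $\theta_l$ be the $\kappa$-th largest completion time of a group of the $l$-th layer, and let $\theta_0=0$.

Fewer than $\kappa$ groups of the $l$-th layer complete after $\theta_l$.
We claim that fewer than $\kappa$ of them start before $\theta_{l-1}$.
This is clear for $l=1$.
For $l>1$, at least $\kappa$ groups of the previous layer complete at or after $\theta_{l-1}$.
If the claim failed, an edge would join one of them to a group starting before $\theta_{l-1}$, violating a precedence constraint.

Thus at least $(1-2\delta)\nu$ groups of the $l$-th layer are executed entirely within $[\theta_{l-1},\theta_l]$.
If this layer is $(r,h)$, they contain more than $\lambda N_{p^h}(t_h)$ tasks of profile $p^h$, by~\eqref{eq:no}.
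On the platform $\lambda\m$, this forces $\theta_l-\theta_{l-1}>t_h$.
Summing over the layers gives $\theta_q>R\sum_ht_h>R(\rho-\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
The reduction takes polynomial time.
In the YES case, by Lemma~\ref{lem:yes}, a $(\rho-\varepsilon)$-approximation returns a makespan at most $(\rho-\varepsilon)(R+1)<R(\rho-\eta)$.
By Lemma~\ref{lem:no}, it would therefore distinguish the two cases.
\end{proof}

Lemma~\ref{lem:dual} also shows, with no complexity assumption, that Theorem~\ref{th:algo} is tight with respect to the linear program.

\begin{corollary}
In both models, for every $\m$, $\F$ and $\eta\in(0,1)$, there are instances with profiles in $\F$, on arbitrarily large platforms $\lambda\m$, whose optimal makespan exceeds $\rho-\eta$ although the linear program has a solution of value 1 with integral $x$.
\end{corollary}
\begin{proof}
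Take $\lambda$ such that all $\lambda w_h$ are integers.
For each $h$, create $\lambda w_h$ tasks of profile $p^h$, all preceding the tasks created for $h+1$.
These tasks need a time greater than $t_h$.
Allocating them to type $i_h$ satisfies the linear program with $T=1$.
\end{proof}

\section{Explicit Values of the Threshold}
\label{sec:values}

We first consider $m$ CPUs and $k$ GPUs, with no assumption on $m/k$.
Let $0<a\leq b$ be rational, and let $\F$ consist of the profiles $(\overline p,\underline p)$ with $a\leq\overline p/\underline p\leq b$, where $\overline p$ is the CPU time.
We write $\beta$ for the price of the CPUs and $\gamma$ for that of the GPUs.
By Lemma~\ref{lem:basic}, every valid vector satisfies
\begin{equation}\label{eq:shares}
\alpha\geq1,\qquad\beta\geq\frac m{m+ka},\qquad\gamma\geq\frac{kb}{m+kb}.
\end{equation}
Exchanging the two types replaces $(m,k,a,b)$ by $(k,m,1/b,1/a)$.

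\subsection{Two Types without Preemption}

\begin{theorem}\label{th:nonpre}
Without preemption:
\begin{enumerate}
\item[(i)] if $a\geq1$ and $b\geq2$, then $\rho=2+\frac m{m+ka}$;
\item[(ii)] $\rho=3$ if and only if $a\leq1/3$ and $b\geq3$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $v=t/p_i$ in~\eqref{eq:valid}.
The CPU inequality is strongest for the acceleration factor $a$, and the GPU inequality for the factor $b$.
So $(\alpha,\beta,\gamma)\geq0$ is valid if and only if, for all $v>0$,
\begin{align}
v&\leq\alpha+\beta f_C(v),&&\text{where }f_C(v)=\lfloor v\rfloor+\tfrac km\lfloor av\rfloor,\label{eq:C}\\
v&\leq\alpha+\gamma f_G(v),&&\text{where }f_G(v)=\lfloor v\rfloor+\tfrac mk\lfloor v/b\rfloor.\label{eq:G}
\end{align}

(i) Letting $v$ increase to 2 in~\eqref{eq:G} gives $\alpha+\gamma\geq2$.
With~\eqref{eq:shares}, this proves the lower bound.
Conversely, the vector $(1,\frac m{m+ka},1)$ clearly satisfies~\eqref{eq:G}.
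It satisfies~\eqref{eq:C} because, for $a\geq1$,
\[
mf_C(v)\geq m(v-1)+k(av-1)\geq(m+ka)(v-1).
\]

(ii) If $a\leq1/3$ and $b\geq3$, letting $v$ increase to 3 gives $\alpha+2\beta\geq3$ and $\alpha+2\gamma\geq3$.
Hence $\rho\geq3$, and equality holds by Lemma~\ref{lem:basic}.

For the converse, assume by symmetry that $b<3$.
Enlarging $\F$ cannot decrease $\rho$, so we may also assume that $b\geq2$.
We show that $(1+\theta,1-\theta',1-\theta)$ is valid for some $\theta,\theta'\in(0,1)$, which gives $\rho<3$.

Inequality~\eqref{eq:G} becomes $\theta(f_G(v)-1)\leq1+f_G(v)-v$.
For $v<2$, the left side is at most 0 and the right side is positive.
For $2\leq v<b$, the left side is $\theta$ and the right side exceeds $3-b$.
For $v\geq b$, the left side is at most $\theta v(1+\frac m{kb})$ and the right side is at least $\frac mk\lfloor v/b\rfloor\geq\frac{mv}{2kb}$.
So~\eqref{eq:G} holds for a small enough $\theta$.

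Inequality~\eqref{eq:C} becomes $\theta'f_C(v)\leq\theta+1+f_C(v)-v$.
The left side is at most $\theta'v(1+\frac{ka}m)$.
The right side is at least $\theta+\frac km\lfloor av\rfloor\geq\min(\theta,\frac km)\,av$.
So~\eqref{eq:C} holds for a small enough $\theta'$.
\end{proof}

\subsection{Two Types with Preemption}

We first restate validity, for any number of types.
For a profile $p$ and a real $w>0$, the total speed of the $w$ fastest processors is
\[
S_p(w)=\max\Big\{\sum_i\frac{w_i}{p_i}:\ 0\leq w_i\leq m_i,\ \sum_iw_i\leq w\Big\}.
\]

\begin{lemma}\label{lem:speed}
With preemption, $(\alpha,\beta)\geq0$ is valid if and only if
\begin{equation}\label{eq:speed}
\frac w{S_p(w)}\leq p_i\Big(\alpha+\beta_i\frac w{m_i}\Big)\qquad\text{for all $p\in\F$, all $i$ and all $w>0$.}
\end{equation}
\end{lemma}
\begin{proof}
The substitution $w_i=wy_ip_i/t$ in~\eqref{eq:Npre} shows that $N_p(t)\geq w$ if and only if $t\geq w/S_p(w)$.
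Thus~\eqref{eq:valid} gives~\eqref{eq:speed} by letting $t$ increase to $w/S_p(w)$.
Conversely, \eqref{eq:speed} gives~\eqref{eq:valid} by letting $w$ decrease to $N_p(t)$.
\end{proof}

\begin{theorem}\label{th:pre}
With preemption, $\rho=1+\beta^*+\gamma^*$, where
\[
\beta^*=\max\Big\{\frac m{m+ka},\frac{1-\sqrt a}{1+\sqrt a}\Big\},\qquad
\gamma^*=\max\Big\{\frac{kb}{m+kb},\frac{\sqrt b-1}{\sqrt b+1}\Big\}.
\]
\end{theorem}
\begin{proof}
Consider the profile $p=(s,1)$ with $s\in[a,b]$, and write $w=kv$.
The GPU inequality in~\eqref{eq:speed} reads $w/S_p(w)\leq\alpha+\gamma v$.
If $s\geq1$, then $S_p(w)=\min\{w,\ k+(w-k)/s,\ k+m/s\}$, so
\begin{equation}\label{eq:three}
\frac w{S_p(w)}=\max\Big\{1,\ \frac{sv}{s-1+v},\ \frac{ks}{m+ks}\,v\Big\}.
\end{equation}
If $s<1$, then $S_p(w)\geq\min\{w,k+m/s\}$, so $w/S_p(w)$ is at most the maximum of the first and last terms.
These two terms are always at most $1+\gamma^*v$.
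For $s\geq1$, so is the middle one, because $\frac{\sqrt s-1}{\sqrt s+1}\leq\gamma^*$ and
\[
\Big(1+\frac{\sqrt s-1}{\sqrt s+1}\,v\Big)(s-1+v)-sv=\frac{\sqrt s-1}{\sqrt s+1}\,\big(v-\sqrt s-1\big)^2\geq0.
\]
The CPU inequality is symmetric, so $(1,\beta^*,\gamma^*)$ is valid.

Conversely, let $(\alpha,\beta,\gamma)$ be valid.
If $b\geq1$, the middle term of~\eqref{eq:three} with $s=b$ and $v=\sqrt b+1$ gives $\sqrt b\leq\alpha+\gamma(\sqrt b+1)$.
Since $\alpha\geq1$, we obtain
\[
\gamma\geq\frac{\sqrt b-1}{\sqrt b+1}-\frac{\alpha-1}2.
\]
This also holds for $b<1$, as the right side is then negative.
With~\eqref{eq:shares}, we get $\gamma\geq\gamma^*-(\alpha-1)/2$, and by symmetry $\beta\geq\beta^*-(\alpha-1)/2$.
Hence $\alpha+\beta+\gamma\geq1+\beta^*+\gamma^*$.
\end{proof}

\begin{corollary}
With preemption, on $m$ processors of speed 1 and $k$ processors of rational speed $s\geq1$,
\[
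\rho=\max\Big\{2,\ \frac{2\sqrt s}{\sqrt s+1}+\frac m{m+ks}\Big\}.
\]
This equals 2 for every $s$ if and only if $m\leq8k$.
\end{corollary}
\begin{proof}
Take $a=b=s$ in Theorem~\ref{th:pre}.
The value is 2 exactly when $m(\sqrt s-1)\leq2ks$.
We conclude with $4(\sqrt s-1)\leq s$, which is an equality for $s=4$.
\end{proof}

\subsection{Platforms with Threshold 2}

We finally determine, for any number of types, when heterogeneity leaves the threshold at its value for identical processors.

\begin{theorem}
Without preemption, $\rho=2$ if and only if the processors are identical, that is, every profile has equal coordinates.
With preemption, $\rho=2$ if and only if the processors are related and, for $p\in\F$,
\[
\frac1{S_p(w)}\leq\frac{\min_ip_i}{w}+\frac1S\qquad\text{for all $w>0$, where }S=\sum_i\frac{m_i}{p_i}.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}, a valid vector of sum 2 must equal $(1,\pi(p))$ for every $p\in\F$.
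Since $\pi(p)$ determines $p$ up to scaling, the processors must be related.
In that case, $\rho=2$ if and only if $(1,\pi(p))$ is valid.
Note that $p_i\pi_i(p)/m_i=1/S$ for all $i$.
With preemption, Lemma~\ref{lem:speed} then gives the stated condition.

Without preemption, validity means that $t\leq\min_ip_i+N_p(t)/S$ for all $t>0$.
This holds for identical processors.
Conversely, let $t$ increase to a common multiple $L$ of the $p_i$.
Just below $L$ we have $N_p(t)=LS-\sum_im_i$, and so
\[
\sum_im_i\leq S\min_hp_h=\sum_im_i\,\frac{\min_hp_h}{p_i}.
\]
This forces all $p_i$ to be equal.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Under the hypothesis of Bazzi and Norouzi-Fard and $P\neq NP$, the approximability of task graphs on large hybrid platforms is determined by sets of identical independent tasks.
The resulting threshold $\rho$ is also the asymptotic gap of the usual allocation program, and it has simple expressions for CPUs and GPUs.
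In particular, without preemption, the lower bound of 3 only requires acceleration factors between $1/3$ and 3.

Two cases remain outside our results.
The non-preemptive algorithm does not cover platforms on which some type has few processors, such as many CPUs with a single GPU.
The lower bound lets the platform grow, so it does not exclude better ratios on a platform of fixed size.

\end{document}
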